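\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\AVG}{\mathrm{AVG}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\tc}{\mathtt{c}}
\newcommand{\td}{\mathtt{d}}

\title{On the Real-Time Separation of Second Order and\\ Piecewise-Linear Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First order recurrent neural networks (RNNs) with saturated-linear or ReLU neurons are Turing complete, so products of neurons are not needed for universality. We prove that they are needed for real-time computation. A second order network with two neurons and rational weights can read a decay rate, keep the exponential moving average of a bit stream at that rate, and compare the result with a threshold. No first order network with a piecewise-linear activation can do this, whatever its width, even with arbitrary real weights, unbounded precision, any constant number of steps per symbol, and $o(n)$ further steps after an input of length $n$. Without the further steps, a network of fixed width needs $(\log n)^{1/4-o(1)}$ steps per symbol. These bounds are unconditional. They determine the order hierarchy at constant delay: order one is strictly weaker than order two, and all higher orders coincide with order two. They also show that Moore's quadratic dynamical recognizers, two-layer linear RNNs, and ordinary sigmoid RNNs each recognize a language that no ReLU RNN recognizes in real time. The proof finds a time scale at which many runs of a first order network pass through the same linear regions, and then shows that such runs carry too little information.
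\end{abstract}

\section{Introduction}
\label{sec:intro}

Whether multiplicative connections add computational power is one of the oldest questions about recurrent neural networks (RNNs). Pollack \cite{pollack} used them to build a universal network. Siegelmann and Sontag then showed that first order networks with the saturated-linear activation are already universal \cite{ss95}, and that with real weights they simulate a broad class of higher order networks with polynomial slowdown \cite{ss94}. However, an RNN that processes a stream spends a bounded amount of time on each symbol, and a polynomial simulation says nothing about that regime.

Mali, Ororbia, Kifer and Giles \cite{mali} argue that second order, or tensor, networks are superior when time is bounded. Their evidence is a compact Turing machine construction that multiplies pairs of states, small encodings of finite automata, and experiments. This leaves the central question of the formal hierarchy unanswered:
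\begin{quote}
Is there a language that a second order network recognizes in real time, and that no first order network recognizes in real time, however many neurons and however much precision it has?
\end{quote}
The separations that we know of restrict the first order network or compare something other than languages. Goudreau et al.\ \cite{goudreau} separate single-layer threshold networks, and the gap closes when output layers and state splitting are allowed. Lizaire et al.\ \cite{lizaire24,lizaire26} compare classes of real-valued functions. The hierarchies of \cite{weiss,merrill20} assume finite precision or saturation. The closest work is Moore's study of real-time dynamical recognizers \cite{moore}. He used the Vapnik--Chervonenkis dimension to separate linear maps from quadratic ones and from piecewise-linear ones. His dimension bounds have the same order of growth for the last two classes and do not separate them.

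The difficulty is that a first order network is a strong machine. It can run any real-time multitape Turing machine. It can also copy or add registers of unbounded precision in one step, so the overlap arguments used against on-line Turing machines \cite{cook,pfm} do not apply.

We answer the question positively for saturated-linear and ReLU networks. The contributions are as follows:
\begin{itemize}
\item We give a problem over six letters that two second order neurons solve with one step per letter. Every piecewise-linear network with constant delay needs $\Omega(n)$ extra steps after the input has ended (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). This holds even if its real weights change with the position and the input length.
\item We prove that the constant-delay order hierarchy has exactly two levels. This remains true if networks must output exactly $0$ or $1$ on every word (Theorems~\ref{thm:exact} and~\ref{thm:hierarchy}).
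\item We show that the problem is also solved in real time by a quadratic recognizer with integer coefficients, by a two-layer linear RNN, and by a first order sigmoid network (Corollary~\ref{cor:moore} and Theorem~\ref{thm:tanh}).
\end{itemize}
Section~\ref{sec:notation} fixes the models. Section~\ref{sec:upper} presents the two-neuron network and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:hierarchy} derives the hierarchy, and Section~\ref{sec:sigmoid} treats sigmoid networks.

\section{Background and Notation}
\label{sec:notation}

Logarithms are to base two. For a binary word $v$ we write $0.v=\sum_i v_i2^{-i}$, and $v_{\le t}$ for its prefix of length $t$. The saturated-linear function is $\sigma(x)=\min(1,\max(0,x))$. The bracket $[\cdot]$ equals $1$ if the statement inside is true and $0$ otherwise.

\begin{definition}
An \emph{order-$d$ network} with $k$ neurons, activation $h$ and finite alphabet $\Sigma$ has a polynomial map $G_a:\R^k\to\R^k$ of degree at most $d$ for each $a\in\Sigma\cup\{\circ\}$, an initial state with entries in the range of $h$, and an affine output function. A step with label $a$ is
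\[
z\leftarrow h(G_a(z)),
\]
with $h$ applied to each coordinate. The network runs with \emph{delay} $D$ if the step for each input letter is followed by $D-1$ blank steps, labelled $\circ$. \emph{Real time} means $D=1$. A word is accepted if the final output exceeds $1/2$. When we say so, the network may take $E$ \emph{extra} blank steps before its output is read.
\end{definition}

Order thus counts the degree in the state. A first order network may use a different weight matrix for each letter. In particular the state--input tensor recurrence $z_i\leftarrow h(\sum_{j,l}W_{ijl}z_jx_l+b_i)$ of \cite{omlin,mali} is covered by our lower bound when $h$ is piecewise linear. The products of two states in the Turing machine construction of \cite{mali} have order two.

We prove the lower bound in a more generous model. A \emph{$P$-partition} of $\R^k$ has at most $P$ cells, each defined by at most $P$ strict or weak affine inequalities. A map is \emph{$P$-affine} if it is affine on each cell of a $P$-partition. It need not be continuous. A set is \emph{$P$-simple} if it is a union of cells of a $P$-partition. Let $P,P'\ge2$. Pulling back inequalities shows that a composition of a $P$-affine and a $P'$-affine map is $PP'$-affine, and that the preimage of a $P'$-simple set under a $P$-affine map is $PP'$-simple.

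\begin{definition}
Let $k,\lambda\ge1$ and $E\ge0$ be integers. A \emph{$(k,\lambda,E)$-machine} has an initial state in $\R^k$, a $2^\lambda$-affine map $f_{t,a}:\R^k\to\R^k$ for each position $t$ and letter $a$, and a $2^{\lambda(E+1)}$-simple set $F_t$ for each length $t$. It accepts $a_1\cdots a_t$ if $f_{t,a_t}\circ\dots\circ f_{1,a_1}$ takes the initial state into $F_t$.
\end{definition}

If $h$ has at most $r$ linear pieces, $r\ge2$, then one step of a first order network is $r^k$-affine. With delay $D$ and at most $E$ extra steps, the network is therefore a $(k,\lambda,E)$-machine with
\begin{equation}\label{eq:lambda}
\lambda=\lceil kD\log r\rceil .
\end{equation}
Stacked ReLU RNNs and RNNs whose cell is a fixed ReLU multilayer perceptron are also machines with constant parameters. They may use arbitrary positional encodings.

We use Warren's bound \cite{warren}, in the version that allows zero signs \cite{gj}.

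\begin{theorem}[\cite{warren,gj}]\label{thm:warren}
If $M\ge V$, then $M$ real polynomials of degree at most $d$ in $V$ variables take at most $(8edM/V)^V$ sign vectors in $\{-,0,+\}^M$. For $d=2$ this is at most $(44M)^V$.
\end{theorem}

\section{Two Second Order Neurons Track a Moving Average}
\label{sec:upper}

The exponential moving average of $u\in\bits^t$ with rate $\theta\in[0,1)$ is
\[
y(\theta,u)=(1-\theta)\sum_{r=0}^{t-1}\theta^r u_{t-r}\in[0,1].
\]
Let $\Sigma=\{\ta_0,\ta_1,\tb_0,\tb_1,\tc_0,\tc_1\}$. We write $\tb(u)$ and $\tc(v)$ for binary words spelled with the letters $\tb_x$ and $\tc_x$, and $\ta(p)$ for the \emph{reverse} of $p$ spelled with the letters $\ta_x$.

\begin{definition}
An instance of $\AVG_n$ is a word $\ta(p)\tb(u)\tc(v)$ with $|p|=2n$ and $|u|,|v|\le n$. It is \emph{positive} if $y(0.p,u)\ge0.v+2^{-|v|}$ and \emph{negative} if $y(0.p,u)\le0.v$. A recognizer \emph{solves} $\AVG_n$ if it accepts all positive instances and rejects all negative ones.
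\end{definition}

Let $\mathcal A$ be the network with state $(\theta,y)$, initial state $(0,0)$, activation $\sigma$, output $y$, and maps
\begin{equation}\label{eq:net}
G_{\ta_x}=\Big(\frac{\theta+x}{2},\,0\Big),\qquad
G_{\tb_x}=\big(\theta,\ \theta y+(1-\theta)x\big),\qquad
G_{\tc_x}=(\theta,\ 2y-x).
\end{equation}
Its blank step changes nothing. The only nonlinear term in \eqref{eq:net} is $\theta y$, the product found in a forget gate.

\begin{theorem}\label{thm:upper}
For every $n$, the network $\mathcal A$, run in real time, outputs $1$ on the positive instances of $\AVG_n$ and $0$ on the negative ones.
\end{theorem}

\begin{proof}
No saturation occurs on $\ta(p)\tb(u)$, which leads to the state $(0.p,\,y(0.p,u))$. For $x\in\bits$ and real $z$ we have $\sigma(2\sigma(z)-x)=\sigma(2z-x)$. By induction on $|v|$, the final output is
\begin{equation}\label{eq:out}
\sigma\Big(2^{|v|}\big(y(0.p,u)-0.v\big)\Big).
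\end{equation}
This is $1$ on positive instances and $0$ on negative ones.
\end{proof}

The dependence of the weights on the letter is only a convenience. Take a pair of neurons $z_b$ for each $b\in\Sigma$, put $(\theta,y)=\sum_bz_b$, and on the letter $a$ set $z_b\leftarrow\sigma(G_b(\theta,y)-2[a\ne b])$. This network has twelve neurons and the same output, and the letter enters only through the biases.

\section{Piecewise-Linear Networks Cannot Track a Moving Average}
\label{sec:lower}

We begin with a fact about moving averages alone: the averages at sufficiently many separated rates determine a long stretch of the past. It is a quantitative form of the classical Jensen--Blaschke bound on the zeros of a power series with bounded coefficients. See \cite{bek} for sharp zero counts.

\begin{lemma}\label{lem:interp}
Let $0<\eta\le1/4$, $I=[1-2\eta,1-\eta]$ and $N\ge(2/\eta)\log(4/\eta)$.
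\begin{enumerate}
\item For every $u$, the function $y(\cdot,u)$ is $(1/\eta)$-Lipschitz on $I$.
\item Let $\theta_1,\dots,\theta_N\in I$ be pairwise at least $\rho>0$ apart. If $u,u'\in\bits^t$ differ in one of their last $L$ positions, then
\[
\max_i|y(\theta_i,u)-y(\theta_i,u')|\ \ge\ \eta\,2^{-4\eta L}\rho^N .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of $y$ is $(1-\theta)\sum_r r\theta^{r-1}u_{t-r}-\sum_r\theta^ru_{t-r}$. Both terms lie in $[0,1/(1-\theta)]$, which proves the first part.

For the second part, write $y(\theta,u)-y(\theta,u')=(1-\theta)\theta^rf(\theta)$. Here $r<L$, and $f$ is a polynomial with coefficients in $\{0,\pm1\}$ and $|f(0)|=1$. On $I$ we have $1-\theta\ge\eta$ and $\theta\ge1-2\eta\ge2^{-4\eta}$. It remains to show that $\max_i|f(\theta_i)|\ge\rho^N$.

Put $\gamma=1-\eta/2$ and
\[
B(z)=\prod_{i=1}^N\frac{\gamma(z-\theta_i)}{\gamma^2-\theta_iz}.
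\]
On the circle $|z|=\gamma$ we have $|B|=1$ and $|f|\le2/\eta$. The residue theorem applied to $f(z)/(zB(z))$ gives
\[
\Big|\frac{f(0)}{B(0)}+\sum_{i=1}^N\frac{f(\theta_i)}{\theta_iB'(\theta_i)}\Big|\le\frac2\eta .
\]
The first term has modulus $\prod_i\gamma/\theta_i\ge(1+\eta/2)^N\ge2^{\eta N/2}\ge4/\eta$. Hence the sum has modulus at least $2/\eta$. Since $0<\gamma^2-\theta_i\theta_j<\gamma$ for all $i,j$, we have $|B'(\theta_i)|\ge\rho^{N-1}$. Also $\theta_i\ge1/2$. Therefore $\max_i|f(\theta_i)|\ge\rho^{N-1}/(\eta N)$. This is at least $\rho^N$, because $N\rho\le2(N-1)\rho\le2\eta$.
\end{proof}

A machine that solves $\AVG_n$ must be ready, at every moment, to report the average at every precision. The next definition isolates this property.

\begin{definition}\label{def:tracker}
An \emph{$(n,k,\lambda,\ell_0)$-tracker}, where $\ell_0\ge1$, consists of:
\begin{itemize}
\item $2^\lambda$-affine maps $f_{t,x}:\R^k\to\R^k$ for $1\le t\le n$ and $x\in\bits$;
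\item \emph{readouts} $R_{t,\ell}:\R^k\to\R$ for $1\le t\le n$ and $\ell_0\le\ell\le n/2$, each of which is a function of the signs of a fixed list of at most $2^{8\lambda\ell}$ affine forms;
\item a start state $s(p,u)$ for each \emph{key} $p\in\bits^{2n}$ and each $u\in\bits^n$.
\end{itemize}
The \emph{run} of $p$ on $u$ is given by $s_0=s(p,u)$ and $s_t=f_{t,u_t}(s_{t-1})$. We require that, for all $p,u,t,\ell$,
\begin{equation}\label{eq:track}
|R_{t,\ell}(s_t)-y(0.p,u_{\le t})|\le2^{-\ell}.
\end{equation}
\end{definition}

The start state may depend on all of $u$. We will need this freedom in Section~\ref{sec:hierarchy}.

Fix a tracker. Let $K$, $N$ and $m$ be the least powers of two such that
\begin{equation}\label{eq:params}
K\ge64\lambda k^2,\qquad N\ge\frac2\eta\log\frac4\eta,\qquad m\ge\frac Nk,\qquad\text{where }\ \eta=\frac1{16K}=2^{-g}.
\end{equation}
Then $m\le N$, $g\le\log N$ and $N=O(K\log K)$. Let $I=[1-2\eta,1-\eta]$ and
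\[
\ell_*=\max\{\ell_0,\ 16N\log(2Nn)\}.
\]
A \emph{scale} is a power of two $\ell\ge\ell_*$ for which $T_\ell=mK\ell$ is at most $n$. The \emph{windows} of scale $\ell$ are the integer intervals $((w-1)T_\ell,\,wT_\ell]$ contained in $[1,n]$. Each window consists of $m$ consecutive \emph{blocks} of length $K\ell$.

Number the cells of each map $f_{t,x}$ by elements of $\{1,\dots,2^\lambda\}$. The \emph{itinerary} of a run in a window is the sequence of the numbers of the cells that it uses at the steps of that window. We say that $u\in\bits^n$ \emph{synchronizes} in a window $W$ of scale $\ell$ if there are $N$ keys $p_i$ such that
\begin{itemize}
\item the rates $0.p_i$ lie in $I$ and are pairwise at least $2^{-\ell/(4N)}$ apart, and
\item the runs of the $p_i$ on $u$ all have the same itinerary in $W$.
\end{itemize}
We show first that synchronization is rare, and then that it is unavoidable if there are many scales. The first step counts sign patterns of low-rank arrays, in the manner of Alon, Frankl and R\"odl \cite{afr}.

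\begin{lemma}\label{lem:rare}
Some $u\in\bits^n$ synchronizes in no window of any scale.
\end{lemma}

\begin{proof}
Fix a window $W$ of scale $\ell$, and let $t_1<\dots<t_m$ be the ends of its blocks. Let $S$ be the set of restrictions $u|_W$ of the words $u$ that synchronize in $W$. We claim that $|S|\le2^{T_\ell/2}$.

For each element of $S$, choose one such $u$ and keys $p_1,\dots,p_N$ that witness synchronization. Let $s^i_t$ be the run of $p_i$ on $u$. The \emph{code} of the element consists of the first $\ell$ digits of each key, together with the $N\times m$ array
\[
\big(R_{t_j,\ell}(s^i_{t_j})\big)_{i\le N,\ j\le m}.
\]

\emph{Distinct elements have distinct codes.} Suppose that $u$ with rates $\theta_i$ and $u'$ with rates $\theta_i'$ give the same code. Then $|\theta_i-\theta_i'|\le2^{-\ell}$. By \eqref{eq:track} and the first part of Lemma~\ref{lem:interp}, for all $i$ and $j$,
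\[
|y(\theta_i,u_{\le t_j})-y(\theta_i,u'_{\le t_j})|\le2\cdot2^{-\ell}+2^{-\ell}/\eta\le2^{1+g-\ell}.
\]
If $u$ and $u'$ differ in block $j$, apply the second part of that lemma with $L=K\ell$ and $\rho=2^{-\ell/(4N)}$. For some $i$ the same difference is then at least $\eta\,2^{-\ell/4}2^{-\ell/4}=2^{-g-\ell/2}$. This is impossible, since $\ell\ge\ell_*>4g+2$. Hence $u|_W=u'|_W$.

\emph{There are few codes.} Let $s^i$ be the state of run $i$ just before $W$. The $N$ runs read the same bits and have the same itinerary, so they apply the same affine map at every step of $W$. Thus
\[
s^i_{t_j}=A_js^i+b_j
\]
for matrices $A_j$ and vectors $b_j$ that do not depend on $i$. Regard the entries of all the $s^i$, $A_j$ and $b_j$ as free real variables. Their number is
\[
V=Nk+mk(k+1)\le3mk^2 .
\]
The readouts are fixed. So the array is determined by the signs of a fixed list of $M=Nm\,2^{8\lambda\ell}$ polynomials of degree at most two in these variables, where we pad the list if necessary. We have $M\ge V$ and $44Nm\le2^\ell$. By Theorem~\ref{thm:warren} there are at most $2^{9\lambda\ell V}\le2^{27\lambda k^2m\ell}$ arrays. The key digits take at most $2^{N\ell}\le2^{km\ell}$ values. Therefore
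\[
|S|\le2^{28\lambda k^2m\ell}\le2^{T_\ell/2},
\]
as claimed.

A uniformly random $u$ thus synchronizes in $W$ with probability at most $2^{-T_\ell/2}<1/n$. The lengths $T_\ell$ are distinct powers of two greater than one, so all scales together have at most $n$ windows. A union bound finishes the proof.
\end{proof}

The second step is a decrement argument over scales, similar in spirit to Tao's entropy decrement \cite{tao}. It uses nothing about the tracker except that each step has at most $2^\lambda$ cells.

\begin{lemma}\label{lem:sync}
If some $u$ synchronizes in no window of any scale, then there are at most $16\lambda NmK$ scales.
\end{lemma}

\begin{proof}
Fix such a $u$. For a binary word $q$ with $|q|\le 2n$ and a scale $\ell$, let $X(q,\ell)$ be the set of all itineraries that occur, in any window of scale $\ell$, in the run on $u$ of any key that begins with $q$. This is a nonempty subset of $\{1,\dots,2^\lambda\}^{T_\ell}$, so
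\[
\varphi(q,\ell)=\frac{\log|X(q,\ell)|}{T_\ell}\in[0,\lambda].
\]
If $2\ell$ is also a scale, each of its windows is the union of two windows of scale $\ell$. Hence $|X(q,2\ell)|\le|X(q,\ell)|^2$, that is,
\begin{equation}\label{eq:mono}
\varphi(q,2\ell)\le\varphi(q,\ell).
\end{equation}

Let $q_0=1^{g-1}0$. Every key that begins with $q_0$ has its rate in $I$. We claim that if $q$ extends $q_0$ and $|q|\le\ell/(8N)$, then $q$ has an extension $q'$ with $|q'|\le2\ell/(8N)$ and
\begin{equation}\label{eq:dec}
\varphi(q',\ell)\le\varphi(q,\ell)-\frac1{16NmK}.
\end{equation}

Put $\beta=\ell/(8N)-1$, a positive integer, and consider the $2^\beta$ extensions $q'=qw0$ with $w\in\bits^\beta$. Because of the final $0$, keys that begin with different extensions have rates at least $2^{-|q'|}\ge2^{-\ell/(4N)}$ apart. Fix an itinerary and a window of scale $\ell$. Since $u$ does not synchronize there, fewer than $N$ of the extensions begin a key whose run has this itinerary in this window. There are at most $n$ windows. So each element of $X(q,\ell)$ belongs to at most $Nn$ of the sets $X(q',\ell)$. These sets are all contained in $X(q,\ell)$, whence
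\[
\sum_{q'}|X(q',\ell)|\le Nn\,|X(q,\ell)|.
\]
For some $q'$, therefore,
\[
\log|X(q,\ell)|-\log|X(q',\ell)|\ge\beta-\log(Nn)=\frac{\ell}{8N}-\log(2Nn)\ge\frac{\ell}{16N}.
\]
Dividing by $T_\ell=mK\ell$ proves \eqref{eq:dec}.

At the smallest scale $\ell$ we have $|q_0|=g\le\ell/(8N)$. Starting there, apply \eqref{eq:dec} and \eqref{eq:mono} alternately. The quantity $\varphi$ drops by $1/(16NmK)$ at each scale and stays in $[0,\lambda]$, which bounds the number of scales.
\end{proof}

\begin{theorem}\label{thm:tracker}
There is an absolute constant $C$ such that every $(n,k,\lambda,\ell_0)$-tracker satisfies
\[
n\le2^{Ck^5\lambda^4\log^2(2k\lambda)}\,(\ell_0+\log n).
\]
\end{theorem}

\begin{proof}
Let $J\ge0$ be the number of scales. By the definition of a scale, $n<2^{J+1}mK\ell_*$. Moreover $\ell_*\le32N^2(\ell_0+\log n)$. By Lemmas~\ref{lem:rare} and~\ref{lem:sync} and by \eqref{eq:params},
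\[
J\le16\lambda NmK=O(\lambda K^3\log^2K/k)=O\big(k^5\lambda^4\log^2(2k\lambda)\big).
\]
The remaining factor $64mKN^2$ is absorbed by enlarging $C$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for $n\ge2$, every $(k,\lambda,E)$-machine that solves $\AVG_n$ satisfies
\[
E+\log n\ \ge\ n\cdot2^{-Ck^5\lambda^4\log^2(2k\lambda)} .
\]
\end{theorem}

\begin{proof}
We build a tracker with $\ell_0=E+2$. Let $s(p,u)$ be the state of the machine after $\ta(p)$, and let $f_{t,x}$ be its map for the letter $\tb_x$ at position $2n+t$. Let $R_{t,\ell}(s)$ be the largest number $0.v$, with $v\in\bits^{2\ell}$, such that the machine accepts when it is in state $s$ after position $2n+t$ and then reads $\tc(v)$. If there is no such $v$, let $R_{t,\ell}(s)=0$.

For a fixed continuation of length at most $2\ell+1$, the states from which it is accepted form a $2^{3\lambda\ell}$-simple set, because $(2\ell+1)+(E+1)\le3\ell$. Membership in this set depends on the signs of at most $2^{6\lambda\ell}$ affine forms. There are $2^{2\ell}$ words $v$, so $R_{t,\ell}$ depends on the signs of at most $2^{8\lambda\ell}$ forms.

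Now let $s=s_t$ be a state of the run of $p$ on $u$, and put $y=y(0.p,u_{\le t})$. Every accepted $v$ has $0.v<y$, and every $v$ with $0.v+2^{-2\ell}\le y$ is accepted. Hence $0\le y-R_{t,\ell}(s)\le2\cdot2^{-2\ell}\le2^{-\ell}$. Theorem~\ref{thm:tracker} applies, and $\ell_0+\log n\le3(E+\log n)$.
\end{proof}

\begin{corollary}\label{cor:main}
Fix a piecewise-linear activation. Suppose that, for each $n$, a first order network with $k$ neurons, delay $D$ and at most $E$ extra steps solves $\AVG_n$. Its weights may be real and may depend on $n$.
\begin{enumerate}
\item If $k$ and $D$ are constant, then $E=\Omega(n)$.
\item If $E\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then $k^9D^4\log^2(2kD)=\Omega(\log n)$. In particular, constant width forces $D\ge(\log n)^{1/4-o(1)}$.
\end{enumerate}
Consequently, no first order piecewise-linear network with constant delay recognizes the language of $\mathcal A$, or approximates the output of $\mathcal A$ with error less than $1/2$ on all words.
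\end{corollary}

\begin{proof}
Substitute \eqref{eq:lambda} into Theorem~\ref{thm:main}. A network of either kind in the last sentence would solve every $\AVG_n$ with $E=0$, by Theorem~\ref{thm:upper}.
\end{proof}

It may help to see where the product $\theta y$ escapes the argument. A first order network can make its linear dynamics depend on a stored number only through its choice of linear region. That choice carries a bounded number of bits per step, and it cannot attend to the digits of the number at all scales at once. At a neglected scale, $N$ runs share their matrices. Their $Nm$ answers then depend on only $O(N+m)$ real parameters for fixed $k$. The runs of $\mathcal A$ all stay in the linear range of $\sigma$ while they read the data, yet each one multiplies by its own rate.

\section{The Order Hierarchy Has Exactly Two Levels}
\label{sec:hierarchy}

Call a network \emph{exact} if its output on every word is $0$ or $1$, as in \cite{ss95}. The network $\mathcal A$ is not exact, since \eqref{eq:out} can be fractional. The separation does not depend on this.

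\begin{theorem}\label{thm:exact}
There is an exact second order network with activation $\sigma$, rational weights and constant delay whose language is not recognized by any $(k,\lambda,0)$-machine.
\end{theorem}

\begin{proof}
Add letters $\td_0,\td_1,\#$, on which $\mathcal A$ keeps its state. Fix $p\in\bits^{2n}$ and $u\in\bits^n$. Call a word $v$ with $1\le|v|\le n$ \emph{critical} if $0.v<y(0.p,u_{\le t})<0.v+2^{-|v|}$ for some $1\le t\le n$. Each value of $t$ gives at most one critical word of each length, so there are at most $n^2$ of them. Put $r=\lceil2\log(n+1)\rceil$, and let $\omega=\omega(p,u)$ be the first word in $\bits^r$ that is not a suffix of a critical word. It is computable from $p$ and $u$.

Let $\Gamma$ be the set of words
\[
\ta(p)\ \td(u)\ \#^j\ \tb(u_{\le t})\ \tc(v)\ \#\ \tc(\omega)
\]
with $|p|=2n$, $|u|=n$, $1\le t\le n$, $|v\omega|\le n$ and $j\ge j(p,u)$. Here $j(p,u)$ is the time that a fixed multitape Turing machine needs to check the lengths of $p$ and $u$, compute $\omega$, and rewind its tapes. A multitape machine recognizes $\Gamma$ with a constant number of steps per letter. It copies $p$ and $u$, works while it reads $\#^j$, and rejects forever if this block ends too early. It then checks the remainder letter by letter against $u$, $\omega$ and a length counter.

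By \cite{ss95}, a first order network with activation $\sigma$ and rational weights simulates such a machine with constant slowdown, keeping the control state in binary neurons. So it computes $\chi=[w\in\Gamma]$, for the input $w$, with constant delay. Run it beside $\mathcal A$, and add an output neuron $\sigma(y+\chi-1)$. Outside $\Gamma$ the output is $0$. On $\Gamma$ the word $v\omega$ is not critical, so the output is $0$ or $1$ by \eqref{eq:out}. The network is exact.

Suppose that a $(k,\lambda,0)$-machine recognizes its language. Fix $n$, and let $j$ be the maximum of $j(p,u)$ over all $p$ and $u$ of these lengths. Define a tracker as in the proof of Theorem~\ref{thm:main}, with positions shifted and with two changes. The start state $s(p,u)$ is the state after $\ta(p)\td(u)\#^j$. In each query $\tc(v)$ with $v\in\bits^{2\ell}$, the letter $\#$ is inserted before the last $r$ letters. The count of affine forms already allowed for queries of length $2\ell+1$.

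Put $y=y(0.p,u_{\le t})$. The query $v$ is now accepted exactly when it ends in $\omega$ and $0.v+2^{-2\ell}\le y$. Therefore
\[
0\le y-R_{t,\ell}(s_t)\le(2^r+1)2^{-2\ell}\le2^{-\ell}\qquad\text{for }\ell\ge\ell_0=r+2.
\]
Theorem~\ref{thm:tracker} gives $n=O(\log n)$, which fails for large $n$.
\end{proof}

\begin{theorem}\label{thm:hierarchy}
Fix the activation ($\sigma$ or ReLU), the weights (rational or real), and whether networks must be exact. Let $\mathcal L_d$ be the class of languages recognized with constant delay by order-$d$ networks. Then
\[
\mathcal L_1\subsetneq\mathcal L_2=\mathcal L_3=\mathcal L_4=\cdots .
\]
\end{theorem}

\begin{proof}
Strictness is Theorem~\ref{thm:exact}. For ReLU networks, use $\sigma(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$, which doubles the width and preserves the order.

The equalities follow from the usual evaluation of monomials in stages. Given an order-$d$ network, take layers $0,1,\dots,d$ arranged in a cycle, each overwritten from its predecessor at every step. Suppose that layer $0$ holds the state $z$. A step with label $a$ puts into layer $1$ the numbers $[a=b]\mu(z)$, for all labels $b$ and all monomials $\mu$ of degree at most one. In the following blank steps, layer $j+1$ receives these numbers for all $\mu$ of degree at most $j+1$. Each is a product of two neurons of layer $j$. All of them are nonnegative, and at most $1$ when $h=\sigma$, so $h$ does not change them. Finally, $G_a(z)$ is a fixed linear function of layer $d$, and layer $0$ receives $h(G_a(z))$. One step has been simulated exactly in $d+1$ second order steps.
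\end{proof}

If we delete $\sigma$ from $\mathcal A$, the output is at least $1$ on positive instances and at most $0$ on negative ones. This gives two more separations. In Moore's notation \cite{moore}, $\mathrm{Poly}_2(\mathbb Z)$ is the class of languages recognized in real time by quadratic maps and a quadratic acceptance test with integer coefficients. The class $\mathrm{PieceLin}(\R)$ is defined likewise by piecewise-linear maps and tests with real coefficients. A \emph{linear RNN layer} updates its state by an affine map whose coefficients are functions of the current input to the layer \cite{merrill26}.

\begin{corollary}\label{cor:moore}
$\mathrm{Poly}_2(\mathbb Z)\not\subseteq\mathrm{PieceLin}(\R)$. Moreover, a two-layer linear RNN with one scalar state per layer recognizes a language outside $\mathrm{PieceLin}(\R)$.
\end{corollary}

\begin{proof}
Homogenize \eqref{eq:net} by setting
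\begin{equation}\label{eq:homog}
Q_a(Z,\Theta,Y)=Z^2\cdot\big(1,\ G_a(\Theta/Z,\,Y/Z)\big).
\end{equation}
The maps $2Q_a$ are quadratic with integer coefficients. Started at $(1,0,0)$, and with the test $2Y-Z\ge0$, they solve every $\AVG_n$. For the second claim, the update of $\theta$ in \eqref{eq:net} is affine with coefficients that depend on the letter. The update of $y$ is affine with coefficients that depend on the letter and on $\theta$. Piecewise-linear recognizers are $(k,\lambda,0)$-machines, so Theorem~\ref{thm:main} applies.
\end{proof}

Merrill et al.\ \cite{merrill26} show that linear RNNs over $\Q$ lie in $\mathsf{PNC}^1$, whereas RNNs with ReLU cells can recognize $\mathsf P$-complete languages. Corollary~\ref{cor:moore} shows that, without normalization layers, the ReLU models nevertheless do not contain the linear ones.

\section{Sigmoid RNNs Track a Moving Average}
\label{sec:sigmoid}

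Mali et al.\ \cite{mali} work with both the saturated-linear function and the logistic sigmoid. In real time and with unbounded precision these activations are not interchangeable, because the curvature of a sigmoid supplies products. The construction combines two familiar devices: computing with vanishing signals \cite{kilian,korsky}, and obtaining squares from second differences of the activation \cite{pinkus}.

\begin{theorem}\label{thm:tanh}
There is a first order $\tanh$ network with $108$ neurons and rational weights, in which the letter enters only through the biases, that solves every $\AVG_n$ in real time. The same holds for the logistic sigmoid. No first order piecewise-linear network with constant delay recognizes the language of such a network.
\end{theorem}

\begin{proof}
Let $\xi=(Z,\Theta,Y)$, and let $L_1,\dots,L_6$ be the forms $Z,\Theta,Y,Z+\Theta,Z+Y,\Theta+Y$. Their squares span the quadratic forms, so the maps \eqref{eq:homog} can be written as $Q_b=\sum_jw_{b,j}L_j^2$ with $w_{b,j}\in\Q^3$. Take neurons $z_{b,j,s}$ for $b\in\Sigma$, $j\le6$ and $s\in\{-1,0,1\}$. Define $\xi$, and the step on the letter $a$, by
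\[
\xi=\sum_{b,j}w_{b,j}\,(z_{b,j,1}+z_{b,j,-1}-2z_{b,j,0}),\qquad
z_{b,j,s}\leftarrow\tanh\big(sL_j(\xi)-[a=b]\big).
\]
The terms with $b\ne a$ cancel, because $\tanh$ is odd. By Taylor's theorem the new value of $\xi$ is
\[
c\,Q_a(\xi)+O(\|\xi\|^4),\qquad c=\tanh''(-1)\in(0,1).
\]
Since $(1,0,0)=Q_{\ta_0}(1,0,0)$ is a rational combination of the $w_{b,j}$, a rational initial state gives $\xi=(Z_0,0,0)$ for any sufficiently small rational $Z_0>0$.

Write $(\hat\theta,\hat y)=(\Theta/Z,Y/Z)$ and $\mu=\max(1,|\hat\theta|,|\hat y|)$. As long as $Z^2\mu^4$ is below an absolute constant, a step replaces $Z$ by a number in $(0,Z^2]$, and replaces $(\hat\theta,\hat y)$ by $G_a(\hat\theta,\hat y)+O(Z^2\mu^6)$. Let $\varepsilon=1/10$. If $Z_0$ is small enough, induction on $t$ shows that
\[
0<Z_t\le Z_0^{2^t},\qquad|\hat\theta_t|\le2,\qquad\mu_t\le6^t,
\]
and that the error made in step $t$ is at most $\varepsilon16^{-t}$. Indeed, the bounds at time $t$ make the next error $O(Z_0^{2^{t+1}}6^{6t})$. The distance of $\hat\theta$ from $[0,1]$ is at most the sum of the errors, and the new $|\hat y|$ is at most $2\mu+4\le6\mu$.

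On an instance of $\AVG_n$, compare $(\hat\theta,\hat y)$ with the state $(\theta,y)$ of \eqref{eq:net} run without $\sigma$. Put $\delta=\varepsilon4^{-n}$. Each of the first $2n$ steps halves the earlier error in $\hat\theta$ and resets $\hat y$. Hence $|\hat\theta-\theta|\le\delta$ from step $2n$ onwards, and $\Delta=|\hat y-y|$ is at most $\delta$ at step $2n$. A $\tb$-step replaces $\Delta$ by at most $(1+4^{-n})\Delta+2\delta$, so $\Delta\le6n\delta$ after the data. A $\tc$-step replaces $\Delta$ by at most $2\Delta+\delta$. At the end,
\[
\Delta\le2^n(6n+1)\delta\le7n2^{-n}\varepsilon<1/2 .
\]
Thus $\hat y>1/2$ on positive instances and $\hat y<1/2$ on negative ones. The output $1/2+2Y-Z$ solves $\AVG_n$.

The logistic case follows from $\tanh x=2/(1+e^{-2x})-1$. The last claim is Corollary~\ref{cor:main}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

A single product of two states lets a recurrent network recognize, in real time, a language that is beyond every piecewise-linear network. More neurons, real weights, unbounded precision, constant slowdown and sublinear extra time do not compensate for it. This proves a real-time advantage of the kind that Mali et al.\ sought for second order connections, and it identifies the connections responsible. With piecewise-linear neurons, products of a state and an input letter stay within the lower bound, products of two states escape it, and longer products add nothing at constant delay. It remains open whether the orders $d\ge2$ differ when the delay is exactly one, and how far the true first order delay for the moving average exceeds $(\log n)^{1/4}$.

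\appendix
\section{Limitations}

All results concern unbounded precision. With a fixed number of bits per neuron, every model considered here is a finite automaton. The lower bound is for deterministic machines and worst-case delay, and its constants are too large to predict behavior at practical lengths. It does not cover normalization layers, which are not piecewise linear. Theorem~\ref{thm:tanh} shows that it cannot be extended to first order sigmoid networks under threshold acceptance. The margin of that sigmoid network is doubly exponentially small in the input length, and we do not know whether a constant margin is possible.

\end{document}
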